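\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}

\title{A short proof of convergence of Vaidya's method\\ for convex stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex stochastic optimization in a small number $n$ of variables. Gladin, Gasnikov and Ermakova showed that Vaidya's method reaches accuracy $\varepsilon$ in $\widetilde O(n)$ iterations with batches of $\widetilde O(\varepsilon^{-2})$ stochastic subgradients. Their argument depends on Vaidya's analysis of the volumetric barrier and on a large deviation theorem for random vectors. We give a self-contained proof that needs neither. Any positive weights that balance the constraints bound the barrier from below on the whole polytope, and one explicit choice of weights handles both the addition and the deletion of a constraint. The noise is controlled by a scalar Chernoff bound at $2n$ fixed points.

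Bibliography: 14 titles.
\end{abstract}

\section{Introduction}

Our subject is the minimization of a convex, possibly nonsmooth, expectation over a convex body in $\R^n$, when $n$ is small and many stochastic subgradients can be computed in parallel at one point. With batches of size $\widetilde O(\varepsilon^{-2})$, the ellipsoid method reaches accuracy $\varepsilon$ in $\widetilde O(n^2)$ iterations \cite{GZ}, where $\widetilde O$ hides logarithmic factors. Gladin, Gasnikov and Ermakova \cite[Theorem~2]{GGE} lowered this to $\widetilde O(n)$ using Vaidya's method \cite{Vaidya}. We prove their theorem from first principles, for the same parameters and the same number of iterations.

The proof in \cite{GGE} combines two imported results. One says that a batch average is an inexact subgradient with high probability \cite{GZ}, and rests on the vector large deviation theorem of \cite{JN}. The other says that Vaidya's method tolerates inexact subgradients \cite{GSG}, and rests on Vaidya's bound for the volume of the polytopes. Most of the difficulty lies in that bound. Its classical proofs \cite{Vaidya}, \cite{Anstreicher} estimate the Hessian of the volumetric barrier, control its variation in a neighbourhood, and locate the new centre, separately for an added and for a deleted constraint. The shorter account in \cite[Section~2.3]{Bubeck} assumes Vaidya's key inequality without proof. Two recent papers analyse other versions of the method: \cite[Appendix~A]{FK} regularizes the potential, and \cite{OG} adds reference slacks and penalty terms and also treats minibatches.

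Our approach replaces the local analysis by one global inequality, Lemma~\ref{lem:dual}. It uses no second derivatives of the volumetric barrier, no estimate of how far the centre moves, no volumes and no inexact subgradients. We have not found this lemma in the literature, but several ingredients of the proof are known. The determinant inequality \eqref{eq:ball} is due to Ball \cite{Ball}, and appears in \cite{OG} as a supporting-plane inequality. Bounding a potential by a corrected dual solution is familiar from analytic centre methods \cite{GLY}. That cutting planes need accurate gradients only in certain directions was observed in \cite{MOSZ}. The exponential moment estimate in Lemma~\ref{lem:noise} is standard, see \cite{NJLS}, as is shrinking the feasible set towards a minimizer \cite[Section~2.1]{Bubeck}. All of these are proved below where they are used.

\section{Description of the result}

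Let $Q\subset\R^n$ be convex and compact, containing a Euclidean ball of radius $\rho>0$ and contained in one of radius $R$. The problem is
\begin{equation}\label{eq:problem}
f_*=\min_{x\in Q}f(x),\qquad f(x)=\E_\xi f(x,\xi),
\end{equation}
with $f$ convex and continuous. At each $x\in Q$ the stochastic subgradient $\partial_xf(x,\xi)$ has mean $g\in\partial f(x)$ and satisfies\footnote{If \eqref{eq:noise} is assumed for a subgradient $g$ other than the mean $\bar g$, it holds for $\bar g$ with $2\sigma$ in place of $\sigma$. Indeed, Jensen's inequality gives $\|\bar g-g\|\le\sigma$, so $\|\partial_xf-\bar g\|^2\le2\|\partial_xf-g\|^2+2\sigma^2$, and Jensen's inequality applies once more.}
\begin{equation}\label{eq:noise}
\E_\xi\exp\bigl(\|\partial_xf(x,\xi)-g\|^2/\sigma^2\bigr)\le e .
\end{equation}
Norms are Euclidean and logarithms are natural.

\begin{definition}
An $(\varepsilon,\beta)$-solution of \eqref{eq:problem} is a random point $\tilde x\in Q$ such that $f(\tilde x)\le f_*+\varepsilon$ with probability at least $1-\beta$.
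\end{definition}

Put $B=\max_Qf-f_*$. We assume $0<\varepsilon\le B$, since otherwise every point of $Q$ is a solution. We show that Vaidya's method with parameter $\gamma$ finds an $(\varepsilon,\beta)$-solution in $N$ iterations with batches of size $r$, where
\begin{equation}\label{eq:Nr}
N=\left\lceil\frac{2n}{\gamma}\log\frac{n^{1.5}BR}{\gamma\rho\varepsilon}+\frac1\gamma\log\pi\right\rceil,
\qquad
r=\left\lceil\frac{64\sigma^2R^2}{\varepsilon^2}\log\frac{2nN}{\beta}\right\rceil .
\end{equation}
This $N$ is the one in \cite{GGE}. Since $\gamma$ is a constant,
$r=O\bigl(\frac{\sigma^2R^2}{\varepsilon^2}\log\frac n\beta\bigr)$ up to the factor $\log\log\frac{nBR}{\rho\varepsilon}$. This is the batch size in \cite{GGE}, where the same factor is suppressed (see the footnote in Section~2 there).

\section{Vaidya's method}

Let $P=\{x:Ax\ge b\}$, where $A$ has rank $n$ and nonzero rows $a_1^\top,\dots,a_m^\top$. At an interior point $x$ put
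\[
s_i(x)=a_i^\top x-b_i,\qquad
H(x)=\sum_i\frac{a_ia_i^\top}{s_i(x)^2},\qquad
F(x)=\frac12\log\det H(x).
\]
The normalized rows and the leverage scores at $x$ are
\[
v_i=\frac{H(x)^{-1/2}a_i}{s_i(x)},\qquad \ell_i=\|v_i\|^2 .
\]
Thus $\sum_iv_iv_i^\top=I$ and $\sum_i\ell_i=n$, and differentiation gives $H(x)^{-1/2}\nabla F(x)=-\sum_i\ell_iv_i$. If $P$ is bounded, the volumetric barrier $F$ tends to infinity at the boundary. Its minimizer is the volumetric centre, and we write $V(P)$ for its minimum value.

The method has positive parameters $\eta\le10^{-4}$ and $\gamma\le10^{-3}\eta$. It starts from a polytope $P_0\supseteq Q$ with at most $n/\gamma$ rows and diameter at most $4nR$. Iteration $k=0,\dots,N-1$ first finds an approximate volumetric centre $x_k$ of $P_k$, by which we mean an interior point where
\begin{equation}\label{eq:centre}
\Bigl\|\sum_i\ell_iv_i\Bigr\|\le\frac\mu{10},\qquad \mu:=\min\{\gamma,\ell_1,\dots,\ell_m\}.
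\end{equation}
It then forms $P_{k+1}$ as follows.
\begin{enumerate}
\item If $\min_i\ell_i<\gamma$, a row with the smallest score is deleted.
\item Otherwise an oracle supplies a vector $c_k$. For $x_k\notin Q$ it is a nonzero vector with $c_k^\top(y-x_k)\ge0$ for all $y\in Q$. For $x_k\in Q$ it is minus an estimate of a subgradient, and the method stops if $c_k=0$. The constraint $c_k^\top(y-x_k)\ge-\Delta_k$ is added, with $\Delta_k>0$ defined by
\[
\frac{c_k^\top H(x_k)^{-1}c_k}{\Delta_k^2}=\frac12\sqrt{\eta\gamma}.
\]
\end{enumerate}
The output is the point with the least value of $f$ among the visited centres that lie in $Q$, or any point of $Q$ if there are none.

\begin{remark}
The accuracy of the centres and the size of $P_0$ are not specified in \cite{GGE}. Condition \eqref{eq:centre} is a computable stopping rule that holds at the exact centre and in a neighbourhood of it. The conditions on $P_0$ hold for the simplex $\{y:\ y_j\ge-R,\ \sum_jy_j\le nR\}$ used in \cite{GSG}, with the origin at the centre of the outer ball.
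\end{remark}

At the exact centre the scores balance the rows: $\sum_i\ell_iv_i=0$. The next lemma says that if weights close to the scores balance the rows, then $F(x)$ is close to the minimum.

\begin{lemma}\label{lem:dual}
Let $x$ be an interior point of $P$, with scores $\ell_i$. Suppose that weights $w_i>0$ satisfy $\sum_iw_ia_i/s_i(x)=0$. Then $P$ is bounded and
\[
V(P)\ge F(x)-\sum_i\frac{(\ell_i-w_i)^2}{w_i}.
\]
\end{lemma}

\begin{proof}
Take an interior point $y$ and put $u_i=s_i(y)/s_i(x)>0$. The hypothesis gives $\sum_iw_i(u_i-1)=0$. So the $u_i$ are bounded independently of $y$, and $P$ is bounded because $A$ has rank $n$.

Let $q_1,\dots,q_n$ be an orthonormal eigenbasis of $H(x)^{-1/2}H(y)H(x)^{-1/2}=\sum_iu_i^{-2}v_iv_i^\top$. We have $\sum_i\langle v_i,q_j\rangle^2=1$ and $\sum_j\langle v_i,q_j\rangle^2=\ell_i$. By concavity of the logarithm,
\begin{equation}\label{eq:ball}
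F(y)-F(x)=\frac12\sum_j\log\sum_i\langle v_i,q_j\rangle^2u_i^{-2}\ \ge\ -\sum_i\ell_i\log u_i .
\end{equation}
Using $\log u\le u-1$ twice,
\[
\ell_i\log u_i=\ell_i\log\frac{w_iu_i}{\ell_i}+\ell_i\log\frac{\ell_i}{w_i}
\le w_i(u_i-1)+\frac{(\ell_i-w_i)^2}{w_i}.
\]
Sum over $i$ and substitute in \eqref{eq:ball}.
\end{proof}

\begin{lemma}\label{lem:step}
Every $P_k$ is bounded. An addition increases $V$ by at least $6\gamma$, and a deletion decreases it by at most $\gamma$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:dual} to the new polyhedron $P_{k+1}$ at the old point $x_k$, which is interior to it. All rows are normalized with the old matrix $H(x_k)$. Let $v$ be the normalized row that is added ($\theta=1$) or deleted ($\theta=-1$), and let $t=\|v\|^2$. For an addition, $\mu=\gamma$ and $t=\frac12\sqrt{\eta\gamma}\ge15\gamma$. For a deletion, $t=\mu<\gamma$. In both cases
\begin{equation}\label{eq:small}
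\mu\le t,\qquad t^2\le10^{-4}\mu,\qquad\text{and hence}\quad t\le10^{-4}.
\end{equation}

In the rest of the proof, $i$ runs over the rows of $P_{k+1}$. Each has $\ell_i:=\|v_i\|^2\ge\mu$, and
\[
M:=\sum_iv_iv_i^\top=I+\theta vv^\top,\qquad \sum_i\ell_iv_i=d+\theta tv,
\]
where $\|d\|\le\mu/10$ by \eqref{eq:centre}. The eigenvalues of $M$ lie in $[1-t,1+t]$, so the new rows have rank $n$. The new barrier and scores at $x_k$ are
\[
F'(x_k)=F(x_k)+\frac12\log(1+\theta t),\qquad
\ell_i'=v_i^\top M^{-1}v_i=\ell_i-\frac{\theta\langle v_i,v\rangle^2}{1+\theta t}.
\]

Restore the balance by a least squares correction:
\[
w_i=\ell_i-\langle v_i,h\rangle,\qquad h=M^{-1}(d+\theta tv).
\]
Then $\sum_iw_iv_i=0$. By \eqref{eq:small},
\[
\|h\|\le\frac{\mu/10+t^{3/2}}{1-t}\le\frac{0.11\sqrt{\mu t}}{1-t}\le\frac{\sqrt{\mu t}}9 .
\]
Hence $|\langle v_i,h\rangle|\le\frac12\sqrt{\ell_i\mu}\le\ell_i/2$, and so $w_i\ge\ell_i/2>0$. Using $(a-b)^2\le2a^2+2b^2$ and then $\langle v_i,v\rangle^2\le\ell_it$, we get
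\begin{align*}
\sum_i\frac{(\ell_i'-w_i)^2}{w_i}
&\le4\sum_i\left(\frac{\langle v_i,h\rangle^2}{\ell_i}+\frac{\langle v_i,v\rangle^4}{(1-t)^2\ell_i}\right)
\le4\left(\frac{h^\top Mh}{\mu}+\frac{t\,v^\top Mv}{(1-t)^2}\right)\\
&\le4(1+t)\left(\frac t{81}+\frac{t^2}{(1-t)^2}\right)\le\frac t{15}.
\end{align*}
By Lemma~\ref{lem:dual}, $P_{k+1}$ is bounded. Since $F(x_k)\ge V(P_k)$ and $\log(1+\theta t)\ge\theta t-t^2$, the lemma also gives
\[
V(P_{k+1})-V(P_k)\ge\frac{\theta t}2-\frac t{10}.
\]
The right side is $0.4t\ge6\gamma$ for an addition and $-0.6t\ge-\gamma$ for a deletion.
\end{proof}

It follows that the method cannot keep a fixed cross-polytope for long, whatever vectors $c_k$ it receives. Let $e_1,\dots,e_n$ be the standard basis.

\begin{theorem}\label{th:det}
If $\delta>0$ and $P_N$ contains the $2n$ points $z\pm\delta e_j$, then
\[
N<\frac{2n}{5\gamma}\log\frac{n^{1.5}R}{2\gamma\delta}.
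\]
\end{theorem}

\begin{proof}
Deletions outnumber additions by at most the number of rows of $P_0$, so there are $p\ge(N-n/\gamma)/2$ additions. By Lemma~\ref{lem:step},
\[
V(P_N)-V(P_0)\ge6\gamma p-\gamma(N-p)\ge\tfrac52\gamma N-\tfrac72n .
\]

Let $x$ be interior to $P_0$ and $h^\top H(x)h\le1$. Then $|a_i^\top h|\le s_i(x)$ for all $i$, so $x\pm h\in P_0$ and $\|h\|\le2nR$. Thus the eigenvalues of $H(x)$ are at least $(2nR)^{-2}$, and
\[
V(P_0)\ge-n\log(2nR).
\]

The scores sum to $n$, and a row is added only when all of them are at least $\gamma$. So $P_N$ has $m\le n/\gamma+1\le2n/\gamma$ rows. They satisfy $s_i(z)\ge\delta|a_i^\top e_j|$, so the diagonal entries of $H(z)$ are at most $m/\delta^2$. Since $\det H\le(\frac1n\operatorname{tr}H)^n$,
\[
V(P_N)\le n\log\bigl(\sqrt{2n/\gamma}\big/\delta\bigr).
\]

The three bounds give $\frac52\gamma N\le n\log\bigl(2e^{7/2}\sqrt{2\gamma}\cdot\frac{n^{1.5}R}{\gamma\delta}\bigr)$. Finally, $2e^{7/2}\sqrt{2\gamma}<\frac12$ because $\gamma\le10^{-7}$.
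\end{proof}

\section{Proof of the main result}

In the method with minibatching, the oracle at $x_k\in Q$ returns $c_k=-G_r(x_k)$, where
\[
G_r(x)=\frac1r\sum_{l=1}^r\partial_xf(x,\xi^l)
\]
and $\xi^1,\dots,\xi^r$ are independent copies of $\xi$, drawn afresh at each call. Such a cut is unlikely to remove a given point that is much better than $x_k$.

\begin{lemma}\label{lem:noise}
If $x,y\in Q$ and $f(y)\le f(x)-\varepsilon/2$, then
\[
\PP\{\langle G_r(x),y-x\rangle\ge0\}\le\exp\left(-\frac{r\varepsilon^2}{64\sigma^2R^2}\right).
\]
\end{lemma}

\begin{proof}
The variables $X_l=\langle\partial_xf(x,\xi^l)-g,\,y-x\rangle/(2\sigma R)$ are independent and have mean zero. By \eqref{eq:noise} and $\|y-x\|\le2R$, they satisfy $\E e^{X_l^2}\le e$. This implies $\E e^{\lambda X_l}\le e^{\lambda^2}$ for all $\lambda\ge0$. For $\lambda\le1$, use $e^u\le u+e^{u^2}$ and then Jensen's inequality. For $\lambda\ge1$, use $\lambda X_l\le(\lambda^2+X_l^2)/2$ and $\E e^{X_l^2/2}\le e^{1/2}$.

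Since $\langle g,y-x\rangle\le f(y)-f(x)\le-\varepsilon/2$, the event in the lemma implies $\sum_lX_l\ge ra$ with $a=\varepsilon/(4\sigma R)$. By Markov's inequality its probability is at most $e^{r(\lambda^2-\lambda a)}$. Take $\lambda=a/2$.
\end{proof}

We can now prove the theorem of \cite{GGE}.

\begin{theorem}\label{th:main}
Let $\beta\in(0,1)$, and let $N$ and $r$ be given by \eqref{eq:Nr}. Then $N$ iterations of Vaidya's method with batches of size $r$ produce an $(\varepsilon,\beta)$-solution of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $x_*$ be a minimizer, let $o$ be the centre of the inner ball, and put $\alpha=\varepsilon/(2B)$. Consider the nonrandom set of $2n$ points
\[
Y=\{(1-\alpha)x_*+\alpha(o\pm\rho e_j):\ j=1,\dots,n\}.
\]
By convexity, $Y\subset Q$ and $f\le f_*+\alpha B=f_*+\varepsilon/2$ on $Y$.

Call iteration $k$ \emph{faulty} if it draws a batch, $f(x_k)>f_*+\varepsilon$, and $c_k^\top(y-x_k)\le0$ for some $y\in Y$. Apply Lemma~\ref{lem:noise} conditionally on the past, for each $k$ and each $y$. By the union bound, some iteration is faulty with probability at most
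\[
2nN\exp\left(-\frac{r\varepsilon^2}{64\sigma^2R^2}\right)\le\beta .
\]

Suppose that no iteration is faulty and yet $f(x_k)>f_*+\varepsilon$ for every visited $x_k\in Q$. Then every $c_k$, whether it comes from a batch or separates $x_k$ from $Q$, is nonzero and satisfies $c_k^\top(y-x_k)\ge0$ on $Y$. So all $N$ iterations are performed and $Y\subset P_N$. Theorem~\ref{th:det} with $\delta=\alpha\rho$ gives
\[
N<\frac{2n}{5\gamma}\log\frac{n^{1.5}BR}{\gamma\rho\varepsilon},
\]
which contradicts \eqref{eq:Nr}. Hence, with probability at least $1-\beta$, some visited $x_k\in Q$ has $f(x_k)\le f_*+\varepsilon$, and so does the output.
\end{proof}

\section{Conclusion}

The proof gives slightly more than Theorem~\ref{th:main} states. Its last step shows that the coefficient $2n/\gamma$ in $N$ may be replaced by $2n/(5\gamma)$ and the term $\gamma^{-1}\log\pi$ dropped. Also, \eqref{eq:noise} is used only along single directions, so it is enough to assume $\E\exp\bigl(\langle\partial_xf(x,\xi)-g,q\rangle^2/\sigma^2\bigr)\le e$ for every unit vector $q$. For isotropic Gaussian noise this reduces $\sigma^2$ by a factor of order $n$, which matches the gain found in \cite{MOSZ}.

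As in \cite{GGE}, the theorem counts iterations and stochastic subgradients. It does not count the Newton steps spent on recentring, which the second-order theory of \cite{Vaidya}, \cite{Anstreicher} also addresses. Also as in \cite{GGE}, the output rule compares values of $f$ at the visited points. For Lipschitz objectives, procedures that make the final selection from stochastic gradients alone are given in \cite{SZ}, \cite{MOSZ}.

\end{document}
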